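# Prediction-Powered Inference without Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider inference on a population mean from a black-box prediction score and $n$ labels that need not be a random sample. The labeled units may be chosen from their scores by an unknown, possibly deterministic rule, and overlap may fail. The structural assumption is that the mean outcome is a nondecreasing function of the score. Our benchmark is the shortest valid confidence interval that can be tailored to the true calibration curve.

We construct a tuning-free interval with finite-sample coverage for every design. At every curve, its expected length exceeds the benchmark by a factor of order at most $n^{1/18}$ for a mean and $n^{1/12}$ for a contrast of two means. Both orders are exact: no interval or point estimator improves on them uniformly. The factor is at most logarithmic when the labeling probability is unimodal in the score.

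Averaging isotonic-calibrated predictions loses a factor of exact order $n^{1/6}$, even under strong overlap. When labels may also be chosen using earlier outcomes, however, an interval around that average becomes optimal. The exact factor is then $n^{1/6}(\log H)^{1/3}$, where $H$ is the number of available score values.

## 1 Introduction

Prediction-powered inference combines many model predictions with a few labels to estimate a population mean (Angelopoulos et al., 2023). Like other forms of augmented inverse-probability weighting (Robins et al., 1994), it rests on random labeling. Yet the predictions often decide which units get labeled. Reviewers check the highest scores, annotators receive the most uncertain cases, and some score ranges are never examined. The labeling probabilities may then be unknown or zero.

For randomly drawn labels, van der Laan and van der Laan (2026) propose fitting an isotonic regression of the outcome on the score and averaging the fitted values over all units. They show that this plug-in estimator uses the score efficiently when the calibration curve is monotone, and they name selective and adaptive sampling as a direction for future work. Their estimator contains no labeling probabilities. This suggests a question: can monotone calibration replace random labeling, and at what cost in precision?

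No single rate can answer this. Suppose a range of scores has no labels. If the curve rises across that range, the mean is not identified. If it is flat across the range and well beyond it, root-$n$ inference is possible. A good procedure must discover from the labels which situation it is in. We therefore compare procedures, curve by curve, with an oracle that must keep coverage over all monotone curves but may minimize length at the true one. The oracle's length is measured by a local modulus of continuity. For the value of a monotone function at one point, a single interval matches the oracle up to a constant (Cai et al., 2013). We settle the corresponding question for arbitrary averages and arbitrary designs.

Our method matches the target population to labels with higher scores to obtain an upper bound, and to labels with lower scores to obtain a lower bound. Each label's weight is capped, and the excess passes to the next label. An isotonic calibrator sets the caps. The table gives the exact order of the worst-case loss relative to the local modulus.

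| Labels chosen using | Target | Best possible factor | Isotonic plug-in |
|---|---|---|---|
| scores | mean | $n^{1/18}$ | $n^{1/6}$ |
| scores | contrast | $n^{1/12}$ | $n^{1/6}$ |
| scores and earlier outcomes | mean (intervals) | $n^{1/6}(\log H)^{1/3}$ | attains it |

**Contributions.** There are three.

First, in Sections 3 and 4.1, we construct the interval and prove an oracle inequality for every design and every monotone curve. It needs no smoothness, overlap or sampling model.

Second, in Section 4.2, we prove matching lower bounds. The constant-factor adaptation known for point evaluation thus fails for averages, and we determine by how much.

Third, in Sections 4.3 and 4.4, we find the exact loss of the isotonic plug-in and show that it gives optimal intervals under outcome-adaptive labeling.

Section 2 sets up the problem. All proofs are in the appendices.

### 1.1 Related work

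**Nonuniform labeling.** Zrnic and Candès (2024) use known labeling probabilities, and Zou et al. (2026) estimate them. Both require positive probabilities, and inverse weighting becomes irregular as these approach zero (Khan and Tamer, 2010). Using monotonicity to bound unobserved means is an established idea in partial identification (Manski, 1997).

**Linear functionals over convex classes.** Donoho (1994) gives near-minimax affine intervals for any linear functional. Armstrong and Kolesár (2018, 2021) develop this theory for regression and for treatment effects with limited overlap. Minimax intervals have the length required by the worst curve. Cai and Low (2004) and Kwon and Kwon (2020) adapt over prespecified collections of convex subclasses. We ask for adaptation to each individual curve.

**Adaptation under monotonicity.** The local modulus benchmark is due to Cai and Low (2015) and Cai et al. (2013). For point evaluation, Kang and Low (2002) and Cator (2011) study adaptive estimation, and Cai et al. (2013) attain the benchmark with intervals. From the latter we take the idea of selecting among pairs of linear estimators whose biases have opposite signs. At one point, those pairs are indexed by one bandwidth. An average needs a bandwidth at every score, often finer than the data can resolve, and this is the source of the polynomial loss. Integrating a confidence band (Dümbgen, 2003) is valid, but it inherits pointwise rates even when root-$n$ inference is possible.

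**Other ingredients.** Our caps combine weight truncation (Ionides, 2008) with Lipschitz envelopes (McShane, 1934), which here reduce to the queueing recursion of Lindley (1952). Limits of plug-in estimation are studied by Bickel and Ritov (2003), and the pointwise bias of isotonic regression by Dai et al. (2020). Adaptive designs are known to be costly in linear models (Lattimore, 2023). Our adaptive lower bound uses the bisection rule of Horstein (1963). The matching upper bound is a chaining argument whose squared radius has the form of the regret in online isotonic regression (Kotłowski et al., 2016).

## 2 Selectively Labeled Setup

### 2.1 Data structure and notation

A fixed model assigns a score $S=m(X)$ to each of $M=n+N$ units, and $n$ of them are labeled. We condition on all scores and on which units are labeled. Write $s_1<\dots<s_n$ for the labeled scores and $Y_1,\dots,Y_n$ for their outcomes. Let $\mathcal F$ be the class of nondecreasing functions $\mathbb R\to[0,1]$, and let $\mathcal F_0$ contain those with values in $[1/4,3/4]$.

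**Assumption 1 (Monotone calibration).**

(i) $Y_i=\mu(s_i)+\xi_i$ for some $\mu\in\mathcal F$.

(ii) The $\xi_i$ are independent, and $\mathbb E e^{a\xi_i}\le e^{a^2/8}$ for all $a\in\mathbb R$.

This holds if the units are i.i.d., $Y\in[0,1]$, $\mathbb E[Y\mid S]$ is nondecreasing, and the labeled set is any function of the scores and independent randomness. If $\mathbb E[Y\mid X]=\mu(m(X))$, the labeling rule may use all covariates.

The target is $\psi(\mu)=\int\mu\,dQ$ for a known, nonzero, finite signed measure $Q$. We call it a *mean* if $Q$ is a probability measure and a *contrast* if $Q$ is a difference of two. The main example takes $Q$ to be the empirical law of all $M$ scores. For i.i.d. units, $\psi(\mu)$ is then within $\{\log(2/\alpha')/(2M)\}^{1/2}$ of $\mathbb E[Y]$ with probability at least $1-\alpha'$.

A *design* consists of $(s_1,\dots,s_n)$ and $Q$. Fix $\alpha\in(0,1/4]$ and put $z=\{\log(2/\alpha)/2\}^{1/2}$. An interval is *honest* if it covers $\psi(\mu)$ with probability at least $1-\alpha$ for every $\mu\in\mathcal F$. We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_n^2=\sum_i g(s_i)^2$. The letters $c$ and $C$ denote positive universal constants.

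**Remark 1 (Ties).** Distinct scores involve no loss of generality. Separate tied labels into consecutive points and divide any atom of $Q$ equally among them. This leaves the modulus (1) below unchanged, because averaging a monotone function over those points preserves its integral and does not increase its distance from $\mu$.

### 2.2 Review of the local modulus and linear brackets

The local modulus at $\mu$ is

$$\omega(\mu)=\sup\{\psi(g)-\psi(g'):\ g,g'\in\mathcal F,\ \|g-\mu\|_n\le1,\ \|g'-\mu\|_n\le1\}.\tag{1}$$

By convexity of $\mathcal F$, for $r\ge1$ and $g,g'\in\mathcal F$,

$$\|g-\mu\|_n\vee\|g'-\mu\|_n\le r\quad\Longrightarrow\quad|\psi(g)-\psi(g')|\le r\,\omega(\mu).\tag{2}$$

In particular, with $\Delta=\sup_{\mathcal F}\psi-\inf_{\mathcal F}\psi>0$, we have $\Delta/\sqrt n\le\omega(\mu)\le\Delta$.

Take any subset $t_1<\dots<t_d$ of the labeled scores. These cut the line into *gaps* $0,\dots,d$. For an upper set $A\subseteq\mathbb R$, let $k(A)=\#\{i:t_i\notin A\}$, and define

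$$W_k^+=\sup_{k(A)=k}Q(A),\qquad W_k^-=\inf_{k(A)=k}Q(A).$$

Put $f_i=\mu(t_i)$, with $f_i=0$ for $i\le0$ and $f_i=1$ for $i>d$. The increments $\nu_k=f_{k+1}-f_k$ form a probability vector on the gaps.

A *bracket* is a pair of vectors $U\le W^-$ and $V\ge W^+$. Its weights are $u_i=U_{i-1}-U_i$ and $v_i=V_{i-1}-V_i$. Set $T_V(y)=V_d+\sum_{i=1}^dv_iy_i$, and define $T_U$ likewise. Summation by parts and the identity $\mu=\int_0^1 1\{\mu>a\}\,da$ give

$$T_U(f)=\sum_k\nu_kU_k\ \le\ \psi(\mu)\ \le\ \sum_k\nu_kV_k=T_V(f).\tag{3}$$

Let $Y$ denote the outcomes at $t_1,\dots,t_d$. Hoeffding's bound shows that

$$\big[\,T_U(Y)-z\|u\|,\ T_V(Y)+z\|v\|\,\big]\tag{4}$$

is honest, where reversed endpoints give the empty set. Its expected length is at most $\Gamma+(z+\tfrac12)\sigma$, with

$$\Gamma=\sum_k\nu_k(V_k-U_k),\qquad\sigma=\|u\|+\|v\|.$$

The next result restates ideas of Donoho (1994) and Cai et al. (2013) for our setting. Let $L^*(\mu)$ be the infimum of $\mathbb E_\mu|I|$ over honest intervals $I$.

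**Proposition 1 (Oracle length).** *For brackets on all $n$ labels,*

$$\omega(\mu)=\inf_{(U,V)}(\Gamma+\sigma).\tag{5}$$

*Hence $L^*(\mu)\le(z+\frac12)\omega(\mu)$. Conversely, $L^*(\mu)\ge\omega(\mu)/64$ if the errors are $N(0,1/4)$, or if the outcomes are binary and $\mu\in\mathcal F_0$.*

## 3 Calibration-Based Bracketing

The best bracket in (5) depends on the fine structure of $\nu$, which cannot be learned. We replace it by a one-parameter family that uses only a coarse summary of the curve.

### 3.1 The resolution of the calibrator

If $n<192$, we return $[\inf_{\mathcal F}\psi,\sup_{\mathcal F}\psi]$ and its midpoint. This interval has length at most $14\,\omega(\mu)$.

Otherwise, let $d=\lfloor n/3\rfloor$ and form three interlaced folds $Y_i^{(r)}=Y_{3i-3+r}$, for $1\le i\le d$ and $r=1,2,3$. Brackets now refer to the third fold, $t_i=s_{3i}$.

For a probability vector $\lambda$ on the gaps, let $\lambda[k\pm h]$ be its mass within distance $h$ of $k$. Define the *resolution*

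$$\ell_k(\lambda)=\min\{h>0:\sqrt h\,\lambda[k\pm h]\ge8\}.\tag{6}$$

Directly from this definition,

$$64\le\ell_k(\lambda)\le d,\qquad|\ell_k(\lambda)-\ell_{k'}(\lambda)|\le|k-k'|.\tag{7}$$

Let $\hat f$ be the isotonic regression of the first fold, clipped to $[0,1]$ and extended in the same way as $f$. Let $\hat\nu$ be its increments. Write $\ell_k=\ell_k(\hat\nu)$ and $\ell_k^*=\ell_k(\nu)$. The quantity

$$K_\mu=\sum_{i=1}^d1/\ell_i^*$$

counts the statistically distinguishable pieces of the curve. It lies between $1$ and $Cn^{1/3}$ by (7) and Lemma 3.

### 3.2 Capped matching weights

Define

$$o(i,h)=\max_{|k-i|\le h}W_k^+-\min_{|k-i|\le h}W_k^-,\qquad\hat w_i=\frac{o(i,\ell_i/2)}{\ell_i}.$$

For a mean, $\hat w_i$ is the target mass per label near $t_i$. For $\beta>0$, set the caps and the induced distance between gaps to

$$\kappa_i=20\,\hat w_i+\frac{\beta}{\sqrt{\ell_i}},\qquad D(k,k')=\sum_{k\wedge k'<i\le k\vee k'}\kappa_i.\tag{8}$$

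The tightest bracket whose weights obey these caps is

$$V_k^\beta=\max_{k'}\{W_{k'}^+-D(k,k')\},\qquad U_k^\beta=\min_{k'}\{W_{k'}^-+D(k,k')\}.\tag{9}$$

We also set $(U^\infty,V^\infty)=(W^-,W^+)$. The corresponding $\Gamma(\beta)$ is nonincreasing in $\beta$ for every curve.

When $Q\ge0$, the sequence $W^+$ is nonincreasing, and (9) becomes

$$V_0^\beta=W_0^+,\qquad V_k^\beta=\max(W_k^+,V_{k-1}^\beta-\kappa_k).$$

Thus each label takes as much unassigned target mass from at or below its score as its cap allows. Mass left over at the end is imputed as $1$. The lower bracket is the mirror image, and all weights are nonnegative.

### 3.3 Choosing the cap

**Algorithm 1: Calibrated bracketing**

*Require:* labeled scores and outcomes, target $Q$, level $1-\alpha$.

1. Fit $\hat f$ on fold 1, and compute $\ell_i$ and $\hat w_i$.
2. Compute the brackets (9) for $\beta\in\mathcal B=\{\infty\}\cup\{2^{-j}\Delta:0\le j\le\lceil\log_2n\rceil\}$.
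3. Round each $\sigma(\beta)=\|u^\beta\|+\|v^\beta\|$ up to a power of two $\bar\sigma(\beta)$, leaving zero unchanged.
4. Keep $\beta$ if $\bar\sigma(\beta)<\bar\sigma(\beta')$ for all larger $\beta'\in\mathcal B$.
5. Compute $\hat\Gamma(\beta)=T_{V^\beta}(Y^{(2)})-T_{U^\beta}(Y^{(2)})$. Let $\hat\beta$ minimize $\hat\Gamma(\beta)_++\bar\sigma(\beta)$ over the kept values.
6. Return the interval $\hat I$ given by (4) on fold 3 at $\hat\beta$, and the estimate $\hat\psi=\{T_{U^{\hat\beta}}(Y^{(3)})+T_{V^{\hat\beta}}(Y^{(3)})\}/2$.

**Sketch of the theory.** Capping the oracle's weights adds bias of order $\omega^2/\beta$. The capped weights have squared norm of order at most $\omega^2+\beta^2K_\mu$. If they are nonnegative, their total is constrained, and this improves to $\omega^2+\beta\omega\sqrt{K_\mu}$. Optimizing over $\beta$ gives the factors $K_\mu^{1/4}$ and $K_\mu^{1/6}$.

## 4 Theory for Arbitrary Labeling

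### 4.1 Coverage and the oracle inequality

The bound improves when the raw matching weights have few peaks. Say that a design has *at most $p$ peaks with tolerance $\Lambda$*, for $p,\Lambda\ge1$, if there is a set $\mathcal P$ of at most $p$ gaps such that

$$|W_{i-1}^\pm-W_i^\pm|\le\Lambda\,o(i,h)/h\quad\text{whenever }16\le h\le d\text{ and }\operatorname{dist}(i,\mathcal P)>h.$$

Every design qualifies with $p=d+1$ and $\Lambda=1$. The algorithm uses neither $p$ nor $\Lambda$.

**Theorem 1 (Oracle inequality).** *Let $n\ge192$ and suppose Assumption 1 holds. For every design, $\hat I$ is honest. Put $\theta=1/6$ if $Q\ge0$ and $\theta=1/4$ otherwise. If the design has at most $p$ peaks with tolerance $\Lambda$, then for every $\mu\in\mathcal F$,*

$$\mathcal E(\mu):=\mathbb E_\mu|\hat\psi-\psi(\mu)|+z^{-1}\mathbb E_\mu|\hat I|\le C\{\Lambda+(p\wedge K_\mu)^\theta\}\,\omega(\mu).\tag{10}$$

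*In particular, $\mathcal E(\mu)\le Cn^{1/18}\omega(\mu)$ for every mean, and $\mathcal E(\mu)\le Cn^{1/12}\omega(\mu)$ for every signed target.*

**Corollary 1 (Regimes with smaller loss).** *Consider a mean under Assumption 1, with $n\ge192$ in (i) and (ii).*

*(i) If $Q$ is supported on $p$ points, then $\mathcal E(\mu)\le Cp^{1/6}\omega(\mu)$.*

*(ii) If $\mu$ takes at most $q$ values, then $\mathcal E(\mu)\le C(q\log n)^{1/6}\omega(\mu)$.*

*Next, let $Q$ be uniform on $M\ge2$ distinct scores, and let the $j$th smallest be labeled independently with unknown probability $\pi_j\in[0,1]$.*

*(iii) Suppose $(\pi_j)$ consists of at most $p$ monotone runs. With probability at least $1-1/M$ over the labeling, $\mathcal E(\mu)\le C(\log M+p^{1/6})\,\omega(\mu)$ for all $\mu\in\mathcal F$.*

*(iv) For arbitrary positive $\pi_j$, the expectation of $\mathcal E(\mu)$ over the labeling is at most $CM^{-1}(\sum_j1/\pi_j)^{1/2}$.*

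**Remark 2 (Interpretation).** Part (i) with $p=1$ recovers constant-factor adaptation at a point, here for every design. Part (iii) covers reviewing the top scores or sampling near a decision threshold, and it allows zero probabilities. The right side of (iv) is the usual bound on the standard deviation of inverse-probability weighting with known probabilities. The algorithm attains it without knowing or modeling them.

### 4.2 The exponents are exact

**Theorem 2 (Lower bounds).** *Let the outcomes be binary, and let $n$ and $p\le n^{1/3}$ exceed a universal constant.*

*(i) There is a design for a mean, with $Q$ supported on at most $p$ points, such that every estimator $T$ satisfies*

$$\sup_{\mu\in\mathcal F_0}\mathbb P_\mu\{|T-\psi(\mu)|\ge c\,p^{1/6}\omega(\mu)\}\ge2/5.$$

*Every honest interval $I$ satisfies $\sup_{\mu\in\mathcal F_0}\mathbb E_\mu|I|/\omega(\mu)\ge c\,p^{1/6}$.*

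*(ii) There is a design for a contrast on which both statements hold with $n^{1/12}$ in place of $p^{1/6}$.*

Taking $p=\lfloor n^{1/3}\rfloor$ and combining with Theorem 1 gives, for binary outcomes and fixed $\alpha$,

$$\sup_{\text{designs}}\ \inf_{I\text{ honest}}\ \sup_{\mu\in\mathcal F}\frac{\mathbb E_\mu|I|}{\omega(\mu)}\asymp\begin{cases}n^{1/18}&\text{for means},\\ n^{1/12}&\text{for contrasts}.\end{cases}$$

By Proposition 1, the same holds with $L^*(\mu)$ in the denominator and the supremum taken over $\mathcal F_0$.

### 4.3 The isotonic plug-in

Let $\hat\mu$ minimize $\sum_i\{Y_i-g(s_i)\}^2$ over $g\in\mathcal F$. For $Y\in[0,1]$ and $Q$ the pooled empirical law, $\hat\psi_{\rm iso}=\psi(\hat\mu)$ is the estimator of van der Laan and van der Laan (2026).

**Theorem 3 (Exact loss of the plug-in).** *Under Assumption 1, every design and every $\mu\in\mathcal F$ satisfy*

$$\mathbb E_\mu|\hat\psi_{\rm iso}-\psi(\mu)|\le Cn^{1/6}\omega(\mu).$$

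*Conversely, for large $n$ and binary outcomes, there are $\mu\in\mathcal F_0$ and a probability measure $Q$ on the labeled scores, with $1/2\le nQ\{s_i\}\le3/2$, such that*

$$\mathbb E_\mu\hat\psi_{\rm iso}-\psi(\mu)\ge cn^{-1/3},\qquad\omega(\mu)\le3n^{-1/2}.$$

*The same two inequalities hold for the contrast between $Q$ and the uniform law on the labeled scores.*

The plug-in can therefore lose root-$n$ consistency in the uniform sense under mild selection, even though its monotone model is correct.

### 4.4 Labeling that depends on earlier outcomes

Now let $s_1,\dots,s_n$ be chosen sequentially, with repetitions allowed, from a fixed set of $H\ge2$ score values. Each choice may depend on all earlier outcomes and on independent randomness. Assume that $Y_i=\mu(s_i)+\xi_i$ and that the moment bound in Assumption 1 holds given $s_i$ and the past. The modulus $\omega(\mu)$ is computed at the realized scores.

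**Theorem 4 (Outcome-adaptive labeling).**

*(i) Let $r=C\{n^{1/6}(\log H)^{1/3}+\sqrt{\log(1/\alpha)}\}$, with $C$ sufficiently large, and put*

$$I_{\rm iso}=\{\psi(g):g\in\mathcal F,\ \|g-\hat\mu\|_n\le r\}.$$

*For every labeling policy, target and $\mu\in\mathcal F$, with probability at least $1-\alpha$ this interval covers $\psi(\mu)$ and has length at most $2r\,\omega(\mu)$.*

*(ii) Suppose $n\ge C$ and $C\log n\le\log H\le n$. There are a set of $H$ scores, a mean and a deterministic policy with the following property. With binary outcomes, every interval $I$ that is honest under this policy satisfies*

$$\sup_{\mu\in\mathcal F_0}\mathbb P_\mu\{|I|\ge c\,n^{1/6}(\log H)^{1/3}\omega(\mu)\}\ge2/5.$$

Part (ii) holds even when the analyst knows the policy.

## 5 Conclusion and closing remarks

Monotone calibration supports honest inference under any score-based labeling rule. The cost of learning the curve has exact worst-case order $n^{1/18}$ for means and $n^{1/12}$ for contrasts, and it is much smaller for common selection rules. Averaging the calibrator is not optimal in this setting. It does yield optimal intervals, in the worst case over policies, once labeling can respond to outcomes.

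**Scope.** Coverage here depends on monotonicity and on selection being ignorable given the score. Randomized labeling needs no shape restriction. Our constants are not optimized, and we report no experiments. Under random labeling, the plug-in's Wald interval remains asymptotically shorter by a constant factor. For binary curves near $0$ or $1$, our guarantees still hold, but a variance-sensitive benchmark can be smaller than $\omega(\mu)$, and we do not claim to attain it.

**Beyond prediction scores.** The theorems concern linear functionals of any bounded monotone regression. They apply unchanged to current status data with arbitrary inspection times, where $\mu$ is a distribution function. They also apply arm by arm when treatment is assigned from a prognostic score and both response curves are monotone.

## A Proof of the oracle characterization

*Proof of Proposition 1.* If $\|g-\mu\|_n\le1$, then (3) applied to $g$ gives

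$$T_U(f)-\|u\|\le\psi(g)\le T_V(f)+\|v\|.$$

This proves "$\le$" in (5).

For a probability vector $\lambda$ on the gaps, put $F(\lambda)_i=\sum_{k<i}\lambda_k$. The functions $\sum_k\lambda_k1_{A_k}$ with $k(A_k)=k$ take the values $F(\lambda)$ at the labels, and their integrals can approach $\langle W^+,\lambda\rangle$. Hence

$$\sup_{\|g-\mu\|_n\le1}\psi(g)=\max_{\lambda,\ \|e\|\le1}\ \inf_v\ \{\langle W^+,\lambda\rangle+\langle v,f+e-F(\lambda)\rangle\}.$$

The objective is affine in each argument, and the maximum is over a compact convex set. By the minimax theorem, this equals

$$\inf_v\Big\{\max_k\Big(W_k^+-\sum_{i>k}v_i\Big)+\langle v,f\rangle+\|v\|\Big\}.$$

Let $V_d$ be the inner maximum and set $V_k=V_d+\sum_{i>k}v_i$. Then $V\ge W^+$, and the expression in braces is $T_V(f)+\|v\|$. Applying the same argument to $-Q$ and adding proves (5).

For the lower bound, take $g\in\mathcal F$ with $\|g-\mu\|_n\le1$ and put $g'=\mu+(g-\mu)/8$. In either model,

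$$\mathrm{KL}(\mathbb P_{g'},\mathbb P_\mu)\le\tfrac{16}3\|g'-\mu\|_n^2\le\tfrac1{12}.$$

By Pinsker's inequality, the total variation distance is below $1/4$. Under $\mathbb P_\mu$, an honest interval therefore contains both $\psi(\mu)$ and $\psi(g')$ with probability at least $1/4$. Thus $\mathbb E_\mu|I|\ge|\psi(g)-\psi(\mu)|/32$. Taking the supremum over $g$ finishes the proof. ∎

## B Proof of the oracle inequality

Write $\omega=\omega(\mu)$ and $o_i=o(i,\ell_i/2)$. We give the arguments for $V^\beta$. Those for $U^\beta$ are the same with signs reversed.

**Lemma 1 (An oracle bracket on the third fold).** *There is a nonrandom bracket $(U,V)$ on $t_1,\dots,t_d$ with $\Gamma+\sigma\le5\omega$.*

*Proof.* Let $g\in\mathcal F$ and $e_i=g(t_i)-f_i$, with $\|e\|\le1$ and $e_0=e_{d+1}=0$. At any score in gap $k$, monotonicity gives

$$|g-\mu|\le\max(|e_k|,|e_{k+1}|)+\nu_k.$$

Each gap contains at most two other labeled scores, so $\|g-\mu\|_n^2\le1+2(\sqrt2+1)^2<16$. By (2), the modulus of the third fold is at most $4\omega$. Now apply (5) to that fold. ∎

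We fix this bracket for the rest of the appendix.

**Lemma 2 (Accuracy of the resolution).** *Let $Z_k=\sqrt{\ell_k}\,\nu[k\pm\ell_k/2]$ and $R_k=\max(1,\ell_k^*/\ell_k)$. Then $\mathbb EZ_k\le C$ and $\mathbb ER_k^2\le C$.*

*Proof.* For all integers $i$ and $r\ge1$, and all $x>0$,

$$\mathbb P(\hat f_i>f_{i+r}+x/\sqrt r)\le e^{-2x^2},\qquad\mathbb P(\hat f_i<f_{i-r}-x/\sqrt r)\le e^{-2x^2}.\tag{11}$$

The first event is empty unless $1\le i\le d-r$. In that range, the min–max formula bounds the unclipped fit by the largest average of $Y^{(1)}$ over an interval $[a,i+r-1]$ with $a\le i$. Since $\mathbb EY_j^{(1)}\in[f_{j-1},f_j]$, each such average has mean at most $f_{i+r}$. Ville's inequality for the exponential supermartingale shows that a noise average over one of these nested intervals, all of length at least $r$, exceeds $x/\sqrt r$ with probability at most $e^{-2x^2}$. The second inequality follows in the same way from the intervals $[i-r+1,b]$ with $b\ge i$.

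For $h\ge64$, apply (11) with $r=\lceil h/8\rceil\le h/4$ at the two ends of a window. For $(\lambda,\lambda')=(\nu,\hat\nu)$ or $(\hat\nu,\nu)$, this gives

$$\mathbb P\{\sqrt h\,\lambda[k\pm h/2]>\sqrt h\,\lambda'[k\pm3h/4]+x\}\le2e^{-x^2/16}.\tag{12}$$

Given $x>10$, let $h$ be the least number at least $64$ with $\sqrt h\,\nu[k\pm h/2]\ge x$. If $Z_k\ge x$, then $\ell_k\ge h$, so (6) gives $\sqrt h\,\hat\nu[k\pm3h/4]<10$. By (12),

$$\mathbb P(Z_k\ge x)\le2e^{-(x-10)^2/16}.$$

Next take $h=\ell_k^*$, so that $\sqrt h\,\nu[k\pm3h/4]<10$. If $R_k\ge x\ge2$, then $\sqrt h\,\hat\nu[k\pm h/2]\ge8\sqrt x$. By (12),

$$\mathbb P(R_k\ge x)\le2e^{-(8\sqrt x-10)^2/16}.$$

Integrating the two tails proves the lemma. ∎

**Lemma 3 (Counting windows).** *We have $K_\mu\le Cn^{1/3}$. Moreover, if $G$ is a nonnegative vector on the gaps and $\gamma_i=\min_{|k-i|\le\ell_i^*}G_k$, then $\|\gamma/\ell^*\|\le C\sum_k\nu_kG_k$.*

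*Proof.* For a set $E$ of gaps, let $N_h(E)$ count the labels $i$ with $h\le\ell_i^*<2h$ for which all gaps within distance $\ell_i^*$ belong to $E$. For each such label, $E$ has $\nu$-mass at least $8/\sqrt{2h}$ within distance $2h$. Each gap lies within that distance of at most $4h+1$ labels. Therefore

$$N_h(E)\le Ch^{3/2}\nu(E),\qquad N_h(E)=0\ \text{ unless }\ h\,\nu(E)^2\ge32.$$

Take $E$ to be all gaps and sum over dyadic $h$. This gives $K_\mu\le C\sum_h\min(\sqrt h,d/h)\le Cn^{1/3}$.

Now take $E=\{k:G_k>a\}$. Summing over dyadic $h$ gives

$$\sum_{i:\gamma_i>a}(\ell_i^*)^{-2}\le C\nu(E)\sum_{h\ge32/\nu(E)^2}h^{-1/2}\le C\nu(E)^2.$$

Minkowski's integral inequality yields $\|\gamma/\ell^*\|\le C\int_0^\infty\nu(G>a)\,da$, as required. ∎

**Lemma 4 (Local weights).** $\mathbb E\|\hat w\|^2\le C\omega^2$.

*Proof.* Use Lemma 3 with $G=V-U$. Put $a_j=|u_j|+|v_j|$, extended by zero outside $1,\dots,d$, and let

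$$\bar a_i=\sup_{r\in\mathbb N_0}\frac1{2r+1}\sum_{|j-i|\le r}a_j.$$

For any gaps $k,k'$ we have $W_k^+-W_{k'}^-\le V_k-U_{k'}$. Comparing both terms with their values at a gap attaining $\gamma_i$ gives

$$o_i\le\gamma_i+\sum_{|j-i|\le\ell_i\vee\ell_i^*}a_j.$$

Hence $\hat w_i\le R_i(\gamma_i/\ell_i^*+3\bar a_i)$, where the factor in parentheses is nonrandom. The Hardy–Littlewood maximal inequality states that $\|\bar a\|\le C\|a\|$. The claim now follows from Lemmas 1–3. ∎

**Lemma 5 (Locality).** *The maximum defining $V_k^\beta$ is attained at some $k'$ with $|k'-k|<\ell_k/16$. Consequently,*

$$|V_k^\beta-V_{k'}^\beta|\le o_i\quad\text{whenever }|k-i|\vee|k'-i|\le\ell_i/4.\tag{13}$$

*Proof.* For the first claim, it suffices to show that $W_{k'}^+-W_k^+\le D(k,k')$ when $|k'-k|\ge\ell_k/16$.

Suppose first that also $|k'-k|\le\ell_k/4$. By (7), each label $i$ between the two gaps has $3\ell_k/4\le\ell_i\le5\ell_k/4$. Both gaps lie within $\ell_i/2$ of $i$, so

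$$\kappa_i\ge20\,o_i/\ell_i\ge16\,(W_{k'}^+-W_k^+)_+/\ell_k.$$

There are at least $\ell_k/16$ such labels, and summing proves the inequality.

If $|k'-k|>\ell_k/4$, move $\lceil\ell_k/16\rceil\le\ell_k/8$ steps from $k$ toward $k'$, reaching $k''$. Then $|k'-k''|>\ell_k/8\ge\ell_{k''}/16$. Apply the first case to $(k,k'')$ and induction on the distance to $(k'',k')$.

Finally, if $|k-i|\le\ell_i/4$, the maximizer for $V_k^\beta$ lies within $\ell_i/2$ of $i$. Since also $V_k^\beta\ge W_k^-$, the value $V_k^\beta$ lies between the minimum and maximum that define $o_i$. This gives (13). ∎

**Lemma 6 (Bias).** *For $0<\beta<\infty$, $\mathbb E\Gamma(\beta)\le C(\omega+\omega^2/\beta)$.*

*Proof.* We use Lemma 5, the bound $W^+\le V$, and the inequality $(x-b)_+\le x^2/(4b)$ for $b>0$. They give

$$V_k^\beta-V_k\le\sum_{|i-k|\le\ell_k/16}\Big(|v_i|-\frac\beta{\sqrt{\ell_i}}\Big)_+\le\frac1{4\beta}\sum_{|i-k|\le\ell_k/16}v_i^2\sqrt{\ell_i}.$$

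By (7), these indices satisfy $|i-k|\le\ell_i/2$. Exchanging sums gives

$$\sum_k\nu_k(V_k^\beta-V_k)\le\frac1{4\beta}\sum_iv_i^2Z_i.$$

Take expectations, add the corresponding bound for $U-U^\beta$, and apply Lemmas 1 and 2. ∎

**Lemma 7 (Variance).** *Let $K=p\wedge K_\mu$ and $0<\beta<\infty$. Then*

$$\mathbb E\sigma(\beta)\le C(\Lambda\omega+\beta\sqrt K).$$

*If $Q\ge0$, then also $\mathbb E\sigma(\beta)\le C(\Lambda\omega+\sqrt{\beta\omega}\,K^{1/4})$.*

*Proof.* Let $\mathcal R$ and $\mathcal R'$ be the sets of labels $i$ within distance $\ell_i/2$ and $3\ell_i/4$ of $\mathcal P$, respectively. Put $\hat K=\sum_{i\in\mathcal R'}1/\ell_i$.

If $|i-k|\le3\ell_i/4$, then (7) gives $4\ell_k/7\le\ell_i\le4\ell_k$. Each peak therefore contributes at most $C$ to $\hat K$. Also $\mathbb E\hat K\le\sum_i\mathbb ER_i/\ell_i^*\le CK_\mu$. Hence $\mathbb E\hat K\le CK$.

*Away from the peaks.* Let $i\notin\mathcal R$. The peak condition with $h=\ell_i/4$ gives

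$$|W_{j-1}^+-W_j^+|\le4\Lambda\hat w_i\quad\text{for }|j-i|\le\ell_i/4.$$

If $\beta/\sqrt{\ell_i}\le8\Lambda\hat w_i$, then $|v_i^\beta|\le\kappa_i\le28\Lambda\hat w_i$. Otherwise, $\kappa_j\ge|W_{j-1}^+-W_j^+|$ for all these $j$. Lemma 5 then gives $V^\beta=W^+$ at gaps $i-1$ and $i$. In both cases $|v_i^\beta|\le28\Lambda\hat w_i$.

*Near the peaks.* Using $|v_i^\beta|\le\kappa_i$ on $\mathcal R$, we obtain

$$\|v^\beta\|\le28\Lambda\|\hat w\|+\beta\hat K^{1/2}.$$

With Lemma 4, this proves the first claim.

Now let $Q\ge0$, so that $v^\beta\ge0$. For $j\in\mathcal R$, at least $\ell_j/8$ labels $i$ satisfy $|i-j|\le\ell_j/8$, because $\ell_j\le d$. Each of them lies in $\mathcal R'$ and satisfies $\ell_i\le9\ell_j/8$ and $|i-j|\le\ell_i/7$. Therefore

$$\sum_{j\in\mathcal R}\frac{v_j^\beta}{\sqrt{\ell_j}}\le C\sum_{i\in\mathcal R'}\ell_i^{-3/2}\sum_{|j-i|\le\ell_i/7}v_j^\beta\le C\sum_{i\in\mathcal R'}\frac{\hat w_i}{\sqrt{\ell_i}}\le C\|\hat w\|\hat K^{1/2}.$$

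The middle step telescopes the inner sum and uses (13).

Put $x^2=\sum_{j\in\mathcal R}(v_j^\beta)^2$. Then

$$x^2\le\sum_{j\in\mathcal R}\kappa_jv_j^\beta\le20\|\hat w\|x+C\beta\|\hat w\|\hat K^{1/2}.$$

It follows that $x^2\le C\|\hat w\|^2+C\beta\|\hat w\|\hat K^{1/2}$. By Cauchy–Schwarz and Lemma 4, $\mathbb Ex^2\le C(\omega^2+\beta\omega\sqrt K)$. This proves the second claim. ∎

**Lemma 8 (Selection).** *Conditionally on fold 1,*

$$\mathbb E\{\Gamma(\hat\beta)+\sigma(\hat\beta)\}\le C\min_{\beta\in\mathcal B}\{\Gamma(\beta)+\sigma(\beta)\}.$$

*Proof.* Interlacing gives $\|\mathbb EY^{(2)}-f\|\le\|\nu\|\le1$. Each error has variance at most $1/4$. So $e(\beta)=|\hat\Gamma(\beta)-\Gamma(\beta)|$ has conditional mean at most $3\sigma(\beta)/2$.

Given $\beta\in\mathcal B$, there is a kept $\beta_0\ge\beta$ with $\bar\sigma(\beta_0)\le\bar\sigma(\beta)$. It also satisfies $\Gamma(\beta_0)\le\Gamma(\beta)$. By the definition of $\hat\beta$,

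$$\hat\Gamma(\hat\beta)_++\bar\sigma(\hat\beta)\le\Gamma(\beta_0)+e(\beta_0)+\bar\sigma(\beta_0).$$

If $\hat\beta\ge\beta_0$, then $\Gamma(\hat\beta)\le\Gamma(\beta_0)$. Otherwise,

$$\Gamma(\hat\beta)\le\hat\Gamma(\hat\beta)_++\sum_{\text{kept }\beta'<\beta_0}e(\beta').$$

The values $\bar\sigma(\beta')$ in this sum are zero or distinct powers of two below $\bar\sigma(\beta_0)$. The sum therefore has mean at most $3\bar\sigma(\beta_0)/2$. Combining these bounds proves the lemma. ∎

*Proof of Theorem 1.* Given folds 1 and 2, the selected bracket is fixed, so $\hat I$ is honest by (4). By (3), the conditional bias of $\hat\psi$ is at most $\Gamma(\hat\beta)/2$, and its conditional standard deviation is at most $\sigma(\hat\beta)/4$. Lemma 8 gives

$$\mathcal E(\mu)\le C\min_{\beta\in\mathcal B}\mathbb E\{\Gamma(\beta)+\sigma(\beta)\}.\tag{14}$$

Since $1\le K\le n$, the number $\omega K^{-\theta}$ lies in $[\Delta/n,\Delta]$. The grid thus contains a value within a factor of two of it. At that value, Lemmas 6 and 7 give (10). The last assertion follows from Lemma 3. ∎

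*Proof of Corollary 1.* (i) Let $\mathcal P$ contain $k([x,\infty))$ for each atom $x$ of $Q$. Then $W_{i-1}^\pm=W_i^\pm$ unless $i-1$ or $i$ belongs to $\mathcal P$. The design has at most $p$ peaks with tolerance $1$.

(ii) The vector $\nu$ has at most $q+1$ atoms, and $\ell_i^*$ is at least the distance from $i$ to the nearest one. Hence $K_\mu\le Cq\log n$.

(iii) We may assume $n\ge192$. For a set $J$ of consecutive units, let $n(J)$ be its number of labels and let $\pi(J)=\sum_{j\in J}\pi_j$. By Bernstein's inequality and a union bound, with probability at least $1-1/M$, all such sets satisfy

$$|n(J)-\pi(J)|\le\pi(J)/2+L,\qquad L=C\log M.$$

Let $\mathcal P$ contain $0$, $d$ and $k([x,\infty))$ for the first score $x$ of each monotone run. Suppose $\operatorname{dist}(i,\mathcal P)>h\ge16$. If $h<L$, the peak condition holds with tolerance $L$, because each increment is at most $o(i,h)$.

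So let $h\ge L$ and $h'=\lfloor h\rfloor$. The increment $W_{i-1}^\pm-W_i^\pm$ equals $|J_0|/M$, where $J_0$ consists of the units in $(t_{i-1},t_i]$ or $[t_i,t_{i+1})$. This set contains three labels, so $\pi(J_0)\le2(3+L)$.

The probabilities are monotone on $[t_{i-h'},t_{i+h'}]$. Let $J$ consist of the units in $(t_{i-h'},t_{i-1}]$ or $(t_{i+1},t_{i+h'}]$, choosing the side with the smaller probabilities. Then $n(J)\ge2h$, so $\pi(J)\ge2h/3$. Also $\pi(J)/|J|\le\pi(J_0)/|J_0|$ and $|J|/M\le o(i,h)$. Therefore

$$|J_0|/M\le3(3+L)\,o(i,h)/h.$$

Apply Theorem 1 with $p+2$ peaks and $\Lambda=C\log M$.

(iv) Let $B$ count the ordered pairs of units, equal pairs included, with no label strictly between them. At $\beta=\infty$, each weight and each $V_k-U_k$ is the mass of at most three consecutive stretches between labels. Hence $\Gamma(\infty)+\sigma(\infty)\le C\sqrt B/M$, and (14) gives $\mathcal E(\mu)\le C\sqrt B/M$. This also holds for $n<192$, since $B\ge M^2/(n+1)$.

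Let $\rho_{jj'}$ be the probability that no label lies strictly between units $j$ and $j'$. For $j'\ne j$, the product $\pi_{j'}\rho_{jj'}$ is the probability that $j'$ is the nearest label on its side of $j$. Thus $\sum_{j'}\pi_{j'}\rho_{jj'}\le3$. By symmetry and the inequality $2\le\pi_j/\pi_{j'}+\pi_{j'}/\pi_j$,

$$\mathbb EB=\sum_{j,j'}\rho_{jj'}\le\sum_j\pi_j^{-1}\sum_{j'}\pi_{j'}\rho_{jj'}\le3\sum_j\pi_j^{-1}.$$

Jensen's inequality completes the proof. ∎

## C Proof of the lower bounds

We first record a bound on the modulus. Suppose $Q$ is supported on points $x_j$. Suppose also that $\mu$ is constant on disjoint sets of labels $J_j$, where $J_j$ has at least $r_j$ labels at or below $x_j$ and at least $r_j$ at or above it. Monotonicity gives $r_j\{g(x_j)-\mu(x_j)\}^2\le\sum_{i\in J_j}\{g(s_i)-\mu(s_i)\}^2$ for $g\in\mathcal F$. By Cauchy–Schwarz,

$$\omega(\mu)\le2\Big(\sum_jQ\{x_j\}^2/r_j\Big)^{1/2}.\tag{15}$$

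*Proof of Theorem 2.* We use two fuzzy hypotheses (Tsybakov, 2009).

*Staircase priors.* Let $s_i=i$. Form $K$ consecutive blocks of $\ell\ge4K^2$ labels, with $K\ell\le n$, and put $\delta=\ell^{-1/2}$. For $\tau_j\in\{0,\dots,\ell\}$, define

$$\mu_\tau(s)=\tfrac14+\delta\sum_{j=1}^K1\{s>(j-1)\ell+\tau_j+\tfrac12\}\in\mathcal F_0.\tag{16}$$

Under prior $b\in\{0,1\}$, the $\tau_j$ are i.i.d. from a law $\Pi_b$ that gives mass at least $1/2$ to $\ell$.

Within one block, the likelihood ratio of jump position $\tau$ against position $\ell$ is $\prod_{i>\tau}L_i$. Under position $\ell$, the $L_i$ are independent with mean one and variance at most $16/(3\ell)$. Write

$$\prod_{i>\tau}L_i=1+\sum_{i>\tau}(L_i-1)\prod_{i'>i}L_{i'}.$$

The summands are orthogonal, with second moments at most $C/\ell$. Each mixture likelihood ratio is at least $1/2$. The two mixture laws of a block therefore satisfy

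$$\chi^2\le\frac C\ell\sum_{i=1}^\ell\{\Pi_1(\tau<i)-\Pi_0(\tau<i)\}^2.\tag{17}$$

In both constructions below, $K$ times this bound is at most $C/A^2$, where $A$ is a large universal integer. Blocks are independent, and the remaining labels have the same law under both priors. We fix $A$ so that the full mixtures are within $1/20$ in total variation.

Suppose that, with prior probability at least $0.95$, we have $\omega\le\bar\omega$ and $\psi=\psi_0$ under prior $0$, and $\omega\le\bar\omega$ and $\psi\ge\psi_0+2\eta$ under prior $1$. The two error probabilities of the test $1\{T\ge\psi_0+\eta\}$ sum to at least $0.95$. Hence some $\mu_\tau$ with $\omega(\mu_\tau)\le\bar\omega$ has

$$\mathbb P_{\mu_\tau}\{|T-\psi(\mu_\tau)|\ge\eta\}\ge2/5.$$

Taking $T$ to be the midpoint of an honest interval gives a curve with $\omega\le\bar\omega$ at which $\mathbb P(|I|\ge2\eta)\ge2/5-1/4$. It remains to bound $\eta/\bar\omega$ from below.

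*Means.* Set

$$q=\lfloor(p/2)^{1/3}\rfloor,\quad K=q^3,\quad\ell=4q^6,\quad h=q^5,\quad\epsilon=1/(Aq).$$

Let $Q$ put mass $1/K$ on label $\ell/2$ of each block. Both priors choose $\tau=\ell$ with probability $1-\epsilon$. Otherwise, $\Pi_0$ chooses $\ell/2+h$ and $\Pi_1$ chooses $\ell/2-h$. By (17), $K\chi^2\le CK\epsilon^2h/\ell\le C/A^2$.

Let $B$ count the blocks with $\tau_j\ne\ell$. For large $q$, it lies in $[\epsilon K/2,2\epsilon K]$ with probability at least $0.95$. The target is a constant $\psi_0$ under prior $0$. On this event, under prior $1$ it exceeds $\psi_0$ by $\delta B/K\ge cq^{-4}$. Under either prior, (15) gives

$$\omega\le\frac2K\Big(\frac{2K}\ell+\frac Bh\Big)^{1/2}\le Cq^{-9/2}.$$

Thus $\eta/\bar\omega\ge c\sqrt q\ge cp^{1/6}$.

*Contrasts.* Set

$$q=\lfloor(n/(4A))^{1/6}\rfloor,\quad K=q^2,\quad h=q^3,\quad R=Aq,\quad\ell=4hR.$$

Among the labels $i\le K\ell$, let $Q$ put mass $a=1/(KR)$ on those with $i\equiv3h\pmod{4h}$ and mass $-a$ on those with $i\equiv h\pmod{4h}$. This is a contrast. On the full sample, $W_k^+=W_k^-=W_k$, where $W_k=a$ if $k<K\ell$ and $k\bmod4h\in[h,3h)$, and $W_k=0$ otherwise.

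Both priors choose $\tau=\ell$ with probability $1/2$. Otherwise, $\Pi_b$ is uniform on $\{4hr+2hb:0\le r<R\}$. Their distribution functions differ by at most $1/(2R)$, so $K\chi^2\le CK/R^2=C/A^2$.

The target is zero under prior $0$. Under prior $1$ it is $a\delta B$, with $B\sim\mathrm{Bin}(K,1/2)$. For large $q$, this is at least $a\delta K/4\ge ca$ with probability at least $0.95$.

Let $J$ be the support of $\nu$, which has at most $K+2$ points. The sequence $W$ is constant at distances less than $h$ from each of them. Points of $J$ with different values of $W$ are at least $2h$ apart. Define

$$V_k=\min\{a,W_k+a\operatorname{dist}(k,J)/h\},\qquad U_k=\max\{0,W_k-a\operatorname{dist}(k,J)/h\}.$$

This bracket has $\Gamma=0$. Each of $u$ and $v$ has at most $2h(K+2)$ nonzero entries, each of magnitude at most $a/h$. By (5), $\omega\le Ca\sqrt{K/h}=Ca/\sqrt q$. Thus $\eta/\bar\omega\ge c\sqrt q\ge cn^{1/12}$. ∎

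## D Proof for the isotonic plug-in

*Proof of Theorem 3.* By (2), the error is at most $\max(1,\|\hat\mu-\mu\|_n)\,\omega(\mu)$. The upper bound follows from the classical estimate $\mathbb E\|\hat\mu-\mu\|_n^2\le Cn^{1/3}$ (Zhang, 2002).

To verify that estimate here, assume $n\ge64$, since it is otherwise trivial. Define $f$, $\hat f$ and $\ell^*$ on the full sample. For $r=\lfloor\ell_i^*/2\rfloor$, (6) gives $f_{i+r}-f_{i-r}<8/\sqrt r$. Then (11) gives $\mathbb E(\hat f_i-f_i)^2\le C/\ell_i^*$, and Lemma 3 bounds the sum.

For the lower bound, let $K=\lfloor(n/8)^{1/3}\rfloor$ and $\ell=4\lfloor n/(4K)\rfloor$. Take the curve (16) with every $\tau_j=\ell$. Let $e_i$ be $-1$ on the first quarter of each block, $1$ on the last quarter, and $0$ elsewhere. Put $Q\{i\}=(1+e_i/2)/n$. Cauchy–Schwarz gives $\omega\le3/\sqrt n$.

Isotonic regression preserves the sum of the outcomes, and $\sum_ie_if_i=0$. Indexing labels within each block, the bias is therefore

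$$\frac1{2n}\sum_ie_i\,\mathbb E\hat f_i\ \ge\ \frac\ell{8n}\sum_{\text{blocks}}\mathbb E(\hat f_{3\ell/4}-\hat f_{\ell/4+1}).\tag{18}$$

Each difference on the right is nonnegative. We show that it is at least $\delta$ with probability at least $c$.

Fix a block with mean $b$, and continue its indexing to the right. Consider the event

$$\sum_{\ell/2<i\le3\ell/4}\xi_i\ge\sqrt\ell,\qquad\sum_{3\ell/4<i\le3\ell/4+r}\xi_i\ge-\frac{r\delta}2-\frac{\sqrt\ell}4\ \text{ for all available }r\ge0.$$

The first condition has probability at least $c$ for large $\ell$, by the Berry–Esseen theorem. The second is independent of it and has probability at least $1-e^{-1}$, by Ville's inequality.

The means beyond the block are at least $b+\delta$. Hence

$$\sum_{\ell/2<i\le3\ell/4+r}(f_i-b-\delta/2)\ge\frac{r\delta}2-\frac{3\sqrt\ell}8.$$

On the event above, every outcome average over $(\ell/2,3\ell/4+r]$ thus exceeds $b+\delta/2$. The min–max formula gives $\hat f_{3\ell/4}\ge b+\delta/2$.

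The mirror-image event uses disjoint outcomes, has probability at least $c$, and gives $\hat f_{\ell/4+1}\le b-\delta/2$. So (18) is at least $c\delta\ge cn^{-1/3}$. Subtracting the uniform law from $Q$ leaves the bias unchanged and gives $\omega\le1/\sqrt n$. ∎

## E Proof for outcome-adaptive labeling

*Proof of Theorem 4(i).* By (2), it suffices to show that $\|\hat\mu-\mu\|_n\le r$ with probability at least $1-\alpha$. Put $L=\log(H+1)\ge1$. Since $\|\hat\mu-\mu\|_n^2\le n$, we may assume $L\le n$. Choose an integer $J\ge0$ with $2^J\asymp(n/L)^{1/3}$.

For $g\in\mathcal F$, let $g_j=2^{-j}\lfloor2^jg\rfloor$. On the $H$ scores, $g_j$ is determined by $2^j$ thresholds, so there are at most $e^{2^jL}$ possibilities. Moreover, $g_j$ determines $g_{j-1}$, and $|g_j-g_{j-1}|\le2^{-j}$.

Write $\langle\xi,g\rangle=\sum_i\xi_ig(s_i)$ and $x_j=2^{j+1}L+\log(1/\alpha)$. Exponential supermartingales and a union bound show that, with probability at least $1-\alpha\sum_{j\ge J}e^{-2^jL}\ge1-\alpha$, all $g\in\mathcal F$ and $j>J$ satisfy

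$$\langle\xi,g_J-\mu\rangle\le\tfrac18\|g_J-\mu\|_n^2+x_J,\qquad\langle\xi,g_j-g_{j-1}\rangle\le2^{-j}\sqrt{nx_j/2}.$$

The second bounds sum to at most $C2^{-J}\sqrt{nx_J}\le C(n4^{-J}+x_J)$. The least-squares property now gives

$$\tfrac12\|\hat\mu-\mu\|_n^2\le\langle\xi,\hat\mu-\mu\rangle\le\tfrac14\|\hat\mu-\mu\|_n^2+C(n4^{-J}+x_J).$$

Thus $\|\hat\mu-\mu\|_n^2\le C\{n^{1/3}L^{2/3}+\log(1/\alpha)\}$. ∎

*Proof of Theorem 4(ii).* Set $K=\lceil(8n/\log H)^{1/3}\rceil\ge2$, $\ell=\lfloor n/K\rfloor$ and $\delta=1/(4K)$. Then

$$c\log H\le\ell\delta^2\le(\log H)/128.$$

Draw independent $\tau_j$ uniformly from $[2j-1,2j]$, and put

$$\mu_\tau(s)=\tfrac14+2\delta\sum_{j=1}^K1\{s>\tau_j\}.$$

Let $\mu^\circ$ equal $1/4$ below $1$, equal $b_j=\frac14+(2j-1)\delta$ on $[2j-1,2j+1)$ for $1\le j\le K$, and stay constant thereafter. Let $Q$ be uniform on $\{2j+\frac12:1\le j<K\}$. All these curves lie in $\mathcal F_0$, and $\psi(\mu_\tau)=\psi(\mu^\circ)+\delta$ for every $\tau$.

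*An ideal policy.* In round $j$, make $\ell$ queries, each at the current posterior median of $\tau_j$. Make any remaining queries at $0$.

Under the mixture over $\tau$, each query in round $j$ is equally likely to lie on either side of $\tau_j$, given the past. Its outcome therefore has conditional mean $b_j$. The whole outcome sequence has exactly the same law as under $\mu^\circ$.

Let $N_j^+$ and $N_j^-$ count the queries of round $j$ on the two sides of $\tau_j$. Summing over that round,

$$\delta(N_j^+-N_j^-)=\sum_i(Y_i-b_j)-\sum_i\{Y_i-\mu_\tau(s_i)\}.$$

The first sum has independent centered terms under the mixture. The second is a martingale given $\tau$. Each exceeds $\delta\ell/4$ in absolute value with probability at most $2e^{-\ell\delta^2/8}$. Hence all $N_j^\pm\ge\ell/4$, except with probability at most $4Ke^{-\ell\delta^2/8}$.

*Restriction to $H$ scores.* Take $H$ equally spaced points in $[0,2K+1]$, with mesh $\eta=(2K+1)/(H-1)<1/2$. The actual policy updates its posterior as the ideal policy would, but rounds each query up to this grid. This does not change the outcome law under $\mu^\circ$. Under $\mu_\tau$, the two experiments can be coupled to have the same outcomes and the same counts $N_j^\pm$, unless an ideal query falls within $\eta$ of its $\tau_j$.

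In the ideal experiment, the posterior density $\phi(x)$ of $\tau_j$ is a product of at most $\ell$ likelihood ratios against $\mathrm{Bernoulli}(b_j)$. Each has conditional second moment at most $1+16\delta^2/3$. Thus $\mathbb E\phi(x)^2\le H^{1/24}$. By Cauchy–Schwarz, a given query falls within $\eta$ of $\tau_j$ with probability at most $(2\eta H^{1/24})^{1/2}$.

The total probability of imbalance or coupling failure is therefore at most

$$4Ke^{-\ell\delta^2/8}+n(2\eta H^{1/24})^{1/2}\le1/20,$$

provided the constant in $\log H\ge C\log n$ is large enough.

*Conclusion.* Under the mixture and the actual policy, an honest interval contains $\psi(\mu_\tau)$ with probability at least $3/4$. It contains $\psi(\mu^\circ)$ with probability at least $3/4-1/20$. With probability at least $2/5$, it therefore contains both and all $N_j^\pm\ge\ell/4$.

On that event $|I|\ge\delta$, while (15) gives

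$$\omega(\mu_\tau)\le4/\sqrt{(K-1)\ell}\le C/\sqrt n.$$

Since $\delta\sqrt n\ge c\,n^{1/6}(\log H)^{1/3}$, some fixed $\tau$ satisfies the claim. ∎
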